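# Auxiliary variables or vanishing step sizes: the memory cost of proximal splitting for composite penalty regularized empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A composite penalty with $K$ components on $\mathbb R^d$ is usually handled through the proximal maps of its components. Splitting methods such as ADMM store about $Kd$ numbers. The proximal average stores $O(d)$ numbers, but ties its step size to the accuracy $\epsilon$. We prove that a linearly convergent method with black-box proximal access must pay one of these two prices. Consider any algorithm, possibly randomized, nonlinear and time-varying, whose step sizes are at least $\eta\in(0,1]$ and whose memory is at most $(1-\delta)(K-1)d\log_2(1/\epsilon)$ bits. For fixed $K,d,\delta$, it needs order $\log^2(1/\epsilon)/\log(1+1/\eta)$ proximal calls, up to a $\log\log(1/\epsilon)$ factor, even on smooth well-conditioned problems. On these problems the bound is tight up to that factor, and the threshold $(K-1)d$ is sharp. We also determine the smallest state dimension of an exact stationary method for every pattern of overlap among black-box components. This second result allows arbitrary positive step sizes, any finite number of calls per iteration and piecewise Lipschitz nonlinear operations. Earlier minimal-lifting bounds concern linear schemes.

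**Keywords** Empirical risk minimization · Composite regularizer · Proximal average · Minimal lifting · Memory lower bounds

## 1 Introduction

Empirical risk minimization (ERM) often expresses prior knowledge through a sum of many simple penalties, as in the overlapping group lasso and the graph-guided fused lasso. Each summand has an inexpensive proximal map, while the sum usually has no closed-form one. General-purpose solvers therefore work with the proximal maps of the summands.

One family of solvers consists of ADMM (Boyd et al. 2011) and related splitting methods, including variance-reduced ones (Pedregosa et al. 2019). They converge to the true minimizer with a fixed step size. To do so they keep roughly one auxiliary vector per component. This enlargement of the state is called *lifting*.

The proximal average (PA) (Bauschke et al. 2008; Yu 2013) avoids lifting by averaging the component proximal maps. Cheung and Lou (2017) combined it with SAGA (Defazio et al. 2014), aiming at linear convergence without the additional variables of ADMM. Their method converges linearly to the minimizer of a surrogate. Accuracy $\epsilon$ for the original problem is guaranteed only with a step size of order $\epsilon$. Adaptive variants also drive the step size to zero (Shen et al. 2017). This leaves open whether some other method could have a linear rate, a fixed step size and no lifting.

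The known obstructions are algebraic. Ryu (2020) proved that three monotone operators cannot be split without lifting by a fixed linear scheme. Malitsky and Tam (2023) proved that $K$ operators require $K-1$ stored vectors if the scheme is also *frugal*, meaning that it calls each operator once per iteration. These results do not exclude adaptive step sizes, restarts, randomization or nonlinear extrapolation. The second does not exclude trading memory for repeated calls. The oracle lower bounds of Woodworth and Srebro (2016) cover general algorithms but do not involve memory. The memory lower bounds of Marsden et al. (2022) and Blanchard et al. (2023) concern a single function with a subgradient oracle.

In this paper we prove two results.

- **A memory threshold for linear convergence (Theorems 1 and 2).** Fix $K$ and $d$, and measure memory in words of $\log_2(1/\epsilon)$ bits. A black-box proximal method whose memory is a constant fraction below $(K-1)d$ words can converge linearly only if it uses step sizes polynomially small in $\epsilon$. On the class used for this bound, $(K-1)d+o(1)$ words suffice for linear convergence with unit step size.
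- **The exact amount of lifting (Theorems 3 and 4).** For a loss accessed by gradients and a penalty $\sum_k h_k(A_kx)$ with black-box $h_k$, we give a rank formula for the smallest state of an exact, piecewise Lipschitz stationary method. Lifting can be avoided precisely when the matrices $A_k$ split into two families, each with linearly independent rows. The same proof removes linearity and frugality from the bound of Malitsky and Tam.

Section 2 fixes the notation and assumptions, and Sect. 3 reviews PA and lifted splitting. Section 4 treats linear convergence with bounded memory. Section 5 treats exact stationary methods, and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Preliminaries

**Notation** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. All logarithms have base 2. We write $A^+$ for the pseudoinverse and $\Pi_V$ for the orthogonal projection onto $V$.

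We study the problem

$$
\min_{x\in\mathbb R^d}F(x)=l(x)+\sum_{k=1}^K\alpha_kr_k(x),\qquad \alpha_k>0,\quad\sum_k\alpha_k=1, \tag{1}
$$

where $l$ is the empirical loss. Its minimizer is denoted by $x^*$. Our lower bounds already hold when $l$ consists of a single term.

**Assumption 1** The loss $l$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2** Each component of the penalty is convex and $M$-Lipschitz.

**Composite penalty** The components are accessed only through *proximal calls*. A call specifies an index $k$, a step size $\eta>0$ and a point $z$. It returns

$$
y=P^\eta_{r_k}(z)=\arg\min_v\Big\{r_k(v)+\frac1{2\eta}\|v-z\|^2\Big\}
$$

and the value $r_k(y)$. If $r_k$ is differentiable, $y$ is the unique solution of $z=y+\eta\nabla r_k(y)$.

Section 4 uses the following particularly easy subclass. A lower bound for it applies to every larger class.

**Assumption 3** We have $l(x)=\|x\|^2$ and $\alpha_k=1/K$. Each $r_k$ is convex and 1-Lipschitz, and has a 1-Lipschitz gradient.

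Section 5 records which variables each component depends on, by writing

$$
F(x)=l(x)+\sum_{k=1}^Kh_k(A_kx). \tag{2}
$$

The nonzero matrices $A_k\in\mathbb R^{m_k\times d}$ are known, and the weights are absorbed into the $h_k$. Proximal calls and Assumption 2 then refer to $h_k$. A *gradient call* at $z$ returns $\nabla l(z)$ and $l(z)$.

Put $m=\sum_km_k$. For $S\subseteq\{1,\dots,K\}$ with complement $\bar S$, let $A_S$ stack the $A_k$ with $k\in S$, and let $A$ stack all of them.

## 3 Overview of PA and lifted splitting methods

### 3.1 Proximal average

The PA of $r=\sum_k\alpha_kr_k$ is the convex function $\hat r$ whose Moreau envelope with parameter $\eta$ is the weighted average of those of the $r_k$. It satisfies $P^\eta_{\hat r}=\sum_k\alpha_kP^\eta_{r_k}$, so its proximal map can be accumulated in one vector.

**Lemma 1** (Yu 2013) *Under Assumption 2, $0\le r-\hat r\le\eta M^2/2$.*

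This estimate is the reason for the condition $\eta=O(\epsilon/M^2)$ in Cheung and Lou (2017).

### 3.2 Lifted splitting methods

Call $(x,s)\in\mathbb R^d\times\mathbb R^m$ an *optimal pair* for (2) if

$$
\nabla l(x)+A^Ts=0,\qquad s_k\in\partial h_k(A_kx)\quad(k=1,\dots,K). \tag{3}
$$

Under Assumptions 1 and 2, optimal pairs exist and all have $x=x^*$. Lifted methods store an approximation of such a pair. We will use the following standard example, in which $h_k^*$ is the convex conjugate of $h_k$.

**Lemma 2** (Condat 2013; Vũ 2013) *Suppose Assumptions 1 and 2 hold, $\gamma>0$ and $1/\gamma-\gamma\|A\|^2>L/2$. The iteration*

$$
x^+=x-\gamma(\nabla l(x)+A^Ts),\qquad s_k^+=P^\gamma_{h_k^*}\big(s_k+\gamma A_k(2x^+-x)\big)
$$

*is nonexpansive in a fixed norm. Its fixed points are the optimal pairs, and it converges to one from every starting point.*

By Moreau's identity, evaluating $P^\gamma_{h_k^*}$ takes one proximal call to $h_k$.

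## 4 Linear convergence with bounded memory for ERM with composite penalty

Throughout this section $K\ge2$, $0<\epsilon\le1/2$ and $0<\eta\le1$. We write

$$
b=\log\frac1\epsilon,\qquad\lambda=\log\Big(1+\frac1\eta\Big),\qquad R=1+\frac b\lambda .
$$

For fixed $K$ and $d$, linear convergence means that $O(b)$ calls suffice as $\epsilon\to0$.

### 4.1 Methods with bounded memory

**Definition 1** A *$(B,T,\eta)$-method* makes $T$ proximal calls, all with step size at least $\eta$, and keeps $B$ bits between consecutive calls.

- Each call is an arbitrary function of the time, the memory and a random seed.
- The next memory content is an arbitrary function of these and of the exact answer.
- The output $\hat x$ is a function of the final memory and the seed.

The method is *$\epsilon$-accurate* if $\|\hat x-x^*\|\le\epsilon$ with probability at least $1/2$ on every instance satisfying Assumption 3.

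Computation, the clock, the seed and knowledge of $l$ are free. The method may depend on $K,d,\epsilon$, and it may choose components and step sizes adaptively.

### 4.2 Storing and recomputing the auxiliary variables

One proximal call refines an estimate $s$ of $\nabla r_k(x)$ to

$$
\Phi_k^\eta(x,s)=\frac1\eta\Big(x+\eta s-P^\eta_{r_k}(x+\eta s)\Big).
$$

Algorithm 1 stores these estimates, in the manner of Point-SAGA (Defazio 2016). Algorithm 2 recomputes them.

**Algorithm 1** Stored auxiliary variables

1. Set $s_1=\dots=s_K=0$.
2. Cycle through $k=1,\dots,K$. At each visit set $x=-\frac1{2K}\sum_is_i$ and then $s_k\leftarrow\Phi_k^1(x,s_k)$.

**Algorithm 2** Recomputed auxiliary variables

1. Set $x=0$ and repeat steps 2 and 3 for $\lceil b\rceil$ rounds.
2. Set $v=0$. For each $k$, start from $s=0$, apply $s\leftarrow\Phi_k^\eta(x,s)$ a total of $\lceil(b+4)/\lambda\rceil$ times, and add $s$ to $v$.
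3. Set $x\leftarrow-v/(2K)$.

### 4.3 Analysis of methods with bounded memory

**A. Lower bound** Our main result states that below $(K-1)d$ words, no method can do much better than recomputation.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $\Gamma=\delta^{-4}\log^2(Kd)$ and $b\ge C\Gamma$. Every $\epsilon$-accurate $(B,T,\eta)$-method with*

$$
B\le(1-\delta)(K-1)\,d\,b
$$

*satisfies*

$$
T\ \ge\ \frac1{C\Gamma}\cdot\frac{K\,b\,R}{1+d^{-1}\log R}. \tag{4}
$$

**B. Upper bounds** The two algorithms of Sect. 4.2 show that the threshold is sharp and that (4) is nearly tight.

**Theorem 2** *There are deterministic $\epsilon$-accurate methods with the following costs, where the implied constants are absolute.*

*(a) Step size 1, $T=O(Kb)$ and $B=(K-1)db+O(Kd\log(Kd))$.*

*(b) Step size $\eta$, $T=O(KbR)$ and $B=3db+O(d\log(Kd))$.*

**Corollary 1** *Fix $K,d,\delta$, and consider $\epsilon$-accurate $(B,T,\eta)$-methods with $B\le(1-\delta)(K-1)db$ as $\epsilon\to0$. If $\eta$ stays bounded away from zero, then $T=\Omega(b^2/\log b)$. If $T=O(b)$, then $\eta\le\epsilon^{\Omega(1)}$.*

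*Proof* In the first case $R=\Theta(b)$. In the second, (4) forces $R=O(1)$, so $\lambda=\Omega(b)$. □

### 4.4 Discussion

**Remark 1** The transition is abrupt. Fix $K\ge5$, $d$ and a constant step size. Every memory budget strictly between $3d$ and $(K-1)d$ words gives complexity $b^{2-o(1)}$. Every budget above $(K-1)d$ words gives $O(b)$.

**Remark 2** The dependence on the step size cannot be removed from Theorem 1. With $\eta=\epsilon$, Algorithm 2 converges linearly under Assumption 3, because a proximal call then acts as a gradient call. For the same reason, the theorem does not hold if gradients of the $r_k$ are supplied. What it shows is that the accuracy-dependent step size of PA is necessary for any linearly convergent black-box proximal method below the threshold.

**Remark 3** In the hard instances, the digits of $x^*$ form a path in a tree, and each new digit depends on all $K$ components. To consult component $k$ at depth $j$, a method must know about $j$ digits of $\nabla r_k(x^*)$, so it has to store them or find them again. The construction adapts pointer chasing (Nisan and Wigderson 1993). The union bound over memory states in short time windows follows the approach of Borodin and Cook (1982).

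## 5 Minimal lifting for ERM with structured composite penalty

We now let the state consist of real numbers, drop the lower bound on step sizes, and ask how large the state of an exact fixed-point iteration for (2) must be.

### 5.1 Two examples of structured composite penalties

**Overlapping groups** Here $A_kx=x_{g_k}$ for a nonempty group $g_k\subseteq\{1,\dots,d\}$. Taking each $h_k$ to be a multiple of the Euclidean norm gives the overlapping group lasso.

**Graph-guided fusion** Here $A_kx=x_i-x_j$ for the $k$-th edge $\{i,j\}$ of a graph. Taking each $h_k$ to be a multiple of the absolute value gives the graph-guided fused lasso.

In both cases $A_kA_k^T$ is a multiple of the identity, so proximal calls to $h_k$ and to $h_k\circ A_k$ are equivalent. Our lower bound concerns methods that work for all convex Lipschitz $h_k$ with the given pattern. It does not concern solvers specialized to one known function.

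### 5.2 Related work

The bound of Malitsky and Tam (2023) has been extended to forward steps by Morin et al. (2024) and to linear compositions by Aragón-Artacho et al. (2023a). Åkerman et al. (2025) characterize a class of methods with minimal lifting, and Xue and Zhang (2026) give further constructions. All of these works concern frugal linear schemes. Ryu (2020) allows repeated calls, but treats linear schemes without lifting.

### 5.3 Exact stationary methods

**Definition 2** A *stationary method of dimension $N$* has a state $w\in\mathbb R^N$. One iteration makes finitely many proximal and gradient calls and then returns a new state and an output. Each decision is a deterministic function of $w$ and the answers received so far in that iteration.

We require the method to be *piecewise Lipschitz*. That is, for each $t$, the domain of the rule producing the $t$-th call is a countable union of sets, on each of which the called function is fixed and the query point and step size are Lipschitz.

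The method is *exact* on a class of instances if, on each instance, it has a fixed point and every fixed point outputs a minimizer.

This definition admits arithmetic, comparisons, line searches and inner loops of adaptive length. Only the state carried between iterations is counted. Some regularity is necessary, since otherwise one real number could encode any vector.

The answer to our question will be

$$
N^*=d+m-\max_{S\subseteq\{1,\dots,K\}}\big(\operatorname{rank}A_S+\operatorname{rank}A_{\bar S}\big). \tag{5}
$$

For overlapping groups it is attained by a frugal method. Take a maximizing $S$ and number its groups first. Add two possibly empty groups carrying the zero function. The group $g_0$ contains the coordinates not covered by $S$, and $g_{K+1}$ contains those not covered by $\bar S$.

Coordinate $j$ now lies in $n_j\ge2$ groups. The state is $(w_{kj})_{j\in g_k}$ subject to $\sum_kw_{kj}=0$ for each $j$, so its dimension is $\sum_j(n_j-1)=N^*$.

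**Algorithm 3** One iteration for overlapping groups, with $0<\eta\le1/(2L)$

1. For $k=0,\dots,K+1$, compute $y_k=P^\eta_{h_k}(z_k)$, where for $j\in g_k$
$$
z_{kj}=w_{kj}+\frac2{n_j-1}\sum_{i<k:\,j\in g_i}y_{ij}-\eta\,\nabla_jl(x)\,\mathbf 1[g_k\text{ is the last group containing }j].
$$
Here $x_j$ is the first computed copy of coordinate $j$. The whole vector $x$ is available before the gradient is needed.
2. Set $w_{kj}\leftarrow w_{kj}-(y_{kj}-\bar y_j)$, where $\bar y_j$ is the mean of the $n_j$ copies, and output $x$.

This is a coordinatewise version of the complete-graph splitting of Ryu (2020) and Bredies et al. (2024), with a forward step as in Davis and Yin (2017) and Aragón-Artacho et al. (2023b). Barkley and Bassett (2025) study related schemes on subvectors.

### 5.4 Analysis of exact stationary methods

**Theorem 3** *(a) Fix $A_1,\dots,A_K$. A stationary method in the sense of Definition 2 that is exact on all instances (2) satisfying Assumptions 1 and 2 with $\mu=1$, $L=3$, $M=1$ has dimension $N\ge N^*$.*

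*(b) Let $K\ge2$. A stationary method in the same sense that is exact for $\min\sum_{k=1}^Kh_k$, over all convex 1-Lipschitz functions on $\mathbb R^d$ whose sum has a minimizer, has dimension $N\ge(K-1)d$.*

**Theorem 4** *Under Assumptions 1 and 2, there is an exact stationary method of dimension $N^*$ whose states converge to a fixed point, and whose outputs converge to $x^*$, from every initial state. For overlapping groups, Algorithm 3 is such a method.*

For general $A_k$, the method in Theorem 4 uses an inner loop with additional temporary storage. Its purpose is to show that (5) is the exact minimum.

Theorem 3(b) also applies to resolvent splittings of $K$ maximal monotone operators, since these include subdifferentials. Thus neither repeated calls nor piecewise Lipschitz nonlinear operations can improve on $K-1$ stored vectors.

**Corollary 2** *The minimal dimension (5) has the following values.*

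*(a) If $K\ge2$ and every $A_k=I$, then $N^*=(K-1)d$.*

*(b) For overlapping groups covering all coordinates,*

$$
N^*=\sum_k|g_k|-\max_S\Big|\Big(\bigcup_{k\in S}g_k\Big)\cap\Big(\bigcup_{k\in\bar S}g_k\Big)\Big|.
$$

*It equals $d$ exactly when the intersection graph of the groups is bipartite.*

*(c) For graph-guided fusion, $N^*-d$ is the smallest number of edges whose removal leaves a union of two forests.*

*Proof* Part (a) is immediate. In (b), $\operatorname{rank}A_S$ counts the coordinates covered by $S$. Moreover, $N^*=d$ exactly when for some $S$ both $A_S$ and $A_{\bar S}$ have independent rows, which means that each family consists of disjoint groups. In (c), $\operatorname{rank}A_S$ is the size of a largest forest in $S$, so the maximum in (5) is the largest size of a union of two forests. □

## 6 Conclusion

With black-box proximal access, linear convergence requires either essentially $(K-1)d$ words of memory or step sizes polynomially small in the target accuracy. For exact piecewise Lipschitz stationary methods, the necessary state is given by (5) for every pattern of overlap.

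Two questions remain open. We do not know whether the factor $1+d^{-1}\log R$ in (4) can be removed. We also do not know whether (5) is attained by a convergent frugal method for all matrices $A_k$.

## Appendix: Proofs of Theorems 1–4

Both lower bounds perturb the Huber function

$$
q(y)=\begin{cases}\frac14\|y\|^2,&\|y\|\le1,\\[2pt] \frac12\|y\|-\frac14,&\|y\|>1.\end{cases}
$$

Suppose $\phi$ is $C^2$, has compact support in the open unit ball, and satisfies $\|\nabla^2\phi\|\le1/2$. Then $\|\nabla\phi\|\le1/2$, so $q+\phi$ is convex and 1-Lipschitz with a 1-Lipschitz gradient.

Fix a smooth radial cutoff $\chi$ that equals 1 for $\|y\|\le1/2$ and has compact support in the open unit ball. Using the same radial profile in all dimensions, there is an absolute constant $C_0\ge1$ such that the Hessian of $\langle\zeta,y\rangle\chi(y)$ has norm at most $C_0\|\zeta\|$.

### Proof of Theorem 1: Lower bound for bounded memory

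**The instances.** Put $C_1=\lceil20C_0\rceil$ and define integers $H,G,Q$ by

$$
\log H=\Big\lceil\frac{16}\delta\log(C_1Kd)\Big\rceil,\qquad G=C_1KdH,\qquad Q=\Big\lceil\frac b{\log G}\Big\rceil-1.
$$

Then

$$
\log H\ge\frac{80}\delta,\qquad\log G\le\Big(1+\frac\delta{16}\Big)\log H,\qquad G^{-Q}>\epsilon,\qquad b\le(Q+1)\log G. \tag{6}
$$

Also $\delta^{-1}\log G=O(\sqrt\Gamma)$. For a sufficiently large $C$, the hypothesis $b\ge C\Gamma$ therefore gives

$$
\delta Q\ge64\,\big(2+\log(1+b)\big). \tag{7}
$$

Consider the tree whose nodes at depth $j\le Q$ are the sequences $u=(a_1,\dots,a_j)$ with $a_i\in\{0,\dots,KH-1\}^d$. Let $\mathcal B_u$ be the open ball with radius $G^{-j}$ and centre

$$
x_u=-2\sum_{i=1}^jG^{-i}a_i .
$$

The balls of distinct children of $u$ are disjoint. They lie in the concentric ball of half the radius of $\mathcal B_u$, because $(2KH\sqrt d+1)/G<1/2$.

For each $k$ and each node $u$ of depth $j<Q$, draw an independent uniform *label* $\zeta_k(u)\in\{0,\dots,H-1\}^d$. Define

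$$
\psi_{k,u}(x)=5KG^{-j-1}\langle\zeta_k(u),x-x_u\rangle\,\chi\big(G^j(x-x_u)\big),\qquad r_k=q+\sum_u\psi_{k,u}.
$$

Each bump $\psi_{k,u}$ has Hessian norm at most $5KC_0H\sqrt d/G\le1/4$, and it is affine on the balls of the children of $u$. For fixed $k$, at most one bump therefore has a nonzero Hessian at any point. Hence $q$ plus any subfamily of these bumps has the properties required in Assumption 3.

The *true path* $u_0^*,\dots,u_Q^*$ starts at the root and continues by

$$
a^*_{j+1}=\sum_{k=1}^K\zeta_k(u_j^*). \tag{8}
$$

At $x=x_{u_Q^*}$ we have $\nabla F(x)=\frac52x+5\sum_{i=1}^QG^{-i}a_i^*=0$. Thus $x^*=x_{u_Q^*}$.

A call *visits* $u$ if its returned point lies in $\mathcal B_u$. The nodes visited by one call form an initial segment of a path from the root.

**Lemma 3** *A call to component $k$ can be answered by a walk from the root that reads $\zeta_k$ only at the visited nodes. The call and the labels read so far determine whether the walk continues and which node it visits next.*

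*Proof* Fix a call $(k,\eta',z)$ and a node $u$. Let $r_k^u$ be $q$ plus the bumps of the strict ancestors of $u$. We claim that

$$
P^{\eta'}_{r_k}(z)\in\mathcal B_u\iff P^{\eta'}_{r_k^u}(z)\in\mathcal B_u. \tag{9}
$$

Let $\tilde r$ be $r_k$ with all bumps in the subtree rooted at $u$ removed. The gradients of $r_k$ and $\tilde r$ agree outside $\mathcal B_u$. If either proximal point lies outside $\mathcal B_u$, the two points therefore coincide. Next, $\tilde r=r_k^u$ on $\mathcal B_u$. If either of their proximal points lies inside $\mathcal B_u$, these two coincide. This proves (9).

By (9), the labels of the strict ancestors of $u$ decide whether $u$ is visited. The bumps of unvisited nodes vanish near the returned point. Hence the answer, including the function value, equals the answer for $q$ plus the bumps of the visited nodes. □

Put $D=\lceil\lambda/\log G\rceil$.

**Lemma 4** *Suppose a call $(k,\eta',z)$ with $\eta'\ge\eta$ visits a node $u$ of depth $j$, with ancestors $u_0,\dots,u_{j-1}$. Then $(\eta',z,u)$ determines $\zeta_k(u_i)$ for every $i<j-D$.*

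*Proof* By (9), some $y\in\mathcal B_u$ satisfies

$$
z=y+\eta'\Big(\frac y2+v\Big),\qquad v=5K\sum_{i<j}G^{-i-1}\zeta_k(u_i).
$$

Two label sequences compatible with $(\eta',z,u)$ thus give vectors with

$$
\|v-v'\|\le2(1+1/\eta)G^{-j}\le2G^{D-j}.
$$

If the sequences first differ at index $i$, then

$$
\|v-v'\|\ge5KG^{-i-1}\Big(1-\frac{H-1}{G-1}\Big)\ge5G^{-i-1}.
$$

Comparing the two bounds gives $j-i-1<D$, that is, $i\ge j-D$. □

The next lemma bounds how much of the true path can be reached without prior information.

**Lemma 5** *Consider a fixed deterministic procedure with unlimited memory that makes at most $\tau$ calls, all with step size at least $\eta$. Let $p_k$ be the number of true nodes of depth less than $Q$ visited by its calls to component $k$. For every $W\le KQ$,*

$$
\Pr\Big[\sum_kp_k\ge W\Big]\le2^{KQ+\tau}\,H^{-d\,(W-Q-\tau(D+1))}.
$$

*Proof* Generate the labels in two stages. First draw a uniform background labelling. Then draw an independent uniform array $c=(c_{k,i})_{1\le k\le K,\,0\le i<Q}$. Define a path by $a_{i+1}=\sum_kc_{k,i}$, and overwrite the labels on that path by $c$.

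A given labelling arises exactly when $c$ equals its labels on its true path and the background agrees with it elsewhere. So the result is uniform, and its true path is the path defined by $c$.

Fix the background. We encode every array $c$ for which $\sum_kp_k\ge W$. A decoder simulates the procedure and maintains three things: the current counts $p_k$, the labels $c_{k,i}$ for $i<p_k$, and the nodes $u_i^*$ for $i<p$, where $p=\max_kp_k$. Initially all counts are zero.

Suppose the next call is to component $k$ and changes its count to $p_k'\ge p_k$. The encoder sends $p_k'-p_k$ ones followed by a zero. Over all calls this takes at most $KQ+\tau$ bits.

If $p_k'=p_k$, every overwritten label read by the call is already known, together with its node. The decoder answers the call by Lemma 3.

If $p_k'>p_k$, put $j=\min(p,p_k')-1$. When $j\ge0$, the call visits $u_j^*$, which the decoder knows. Lemma 4 then supplies $c_{k,i}$ for all $i<j-D$. The encoder sends the remaining unknown labels $c_{k,i}$ with $i<p_k'$. Including the case $j=-1$, their number is at most

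$$
p_k'-j+D=\max(p_k'-p,0)+D+1.
$$

The decoder now runs the walk of Lemma 3, using $c_{k,i}$ at depths $i<p_k'$ and the background at greater depths. This yields the answer and the nodes $u_i^*$ for $i<p_k'$.

The increments of $p$ sum to at most $Q$, so at most $Q+\tau(D+1)$ labels are sent during the simulation. Finally the encoder sends the at most $KQ-W$ labels of $c$ that are still unknown. After padding the bit string and the label string to their maximal lengths, the number of possible messages is at most

$$
2^{KQ+\tau}H^{d\,(KQ-W+Q+\tau(D+1))}.
$$

Each message determines $c$. Dividing by the number $H^{dKQ}$ of arrays proves the lemma. □

**Short windows miss a component.** Fix a seed for which the given method succeeds with probability at least $1/2$ over the labels. Define

$$
Z=\delta(K-1)Q,\qquad\tau=\max\Big\{K-1,\Big\lfloor\frac Z{8(D+1)}\Big\rfloor\Big\},\qquad J=Q-\Big\lfloor\frac{\delta Q}{16}\Big\rfloor,
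$$

$$
\Lambda=\Big\lceil\frac{\log(20K\tau)}{d\log H}\Big\rceil,\qquad V=\Big\lfloor\frac{Q-J}\Lambda\Big\rfloor .
$$

Since $Q/D\le b/\lambda$, we have $\tau\le KR$. It follows that

$$
\Lambda\le2+d^{-1}\log R\le2+\log(1+b).
$$

By (7), $V\ge1$ and $V=\Omega(\delta Q/\Lambda)$.

We will prove that $T\ge\tau V/2$. We may assume $T\le\tau Q$. Since $\tau\le KQ$, this gives $T\le KQ^2\le2^{KQ}$.

A *window* consists of the next $\tau$ calls, or all remaining calls if fewer, when the method is started at a given time with a given memory content. There are at most $T2^B$ windows, and each is a fixed procedure as in Lemma 5. Call a window *complete* if, for every $k$, one of its calls to component $k$ visits $u_J^*$. We claim that

$$
\Pr[\text{some window is complete}]\le\frac1{20}. \tag{10}
$$

If $\tau=K-1$, no window is complete. Otherwise $\tau(D+1)\le Z/8$, and a complete window has

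$$
\sum_kp_k\ge KQ(1-\delta/16)\ge KQ-Z/8.
$$

By Lemma 5 and a union bound, the logarithm of the probability in (10) is at most

$$
B+3KQ-d\log H\,\big((K-1)Q-Z/4\big).
$$

The memory hypothesis, (6) and (7) give

$$
B\le d\log H\,\Big(1-\frac{3\delta}4\Big)(K-1)(Q+1)\le d\log H\,\Big((K-1)Q-\frac{5Z}8\Big),
$$

and $3KQ\le6Z/\delta\le(Z/8)\log H$. The logarithm is therefore at most $-(Z/4)\,d\log H$, which proves (10).

**Progress needs every component.** Regard the output as an extra call at time $T+1$. It reads no labels and visits the nodes whose balls contain $\hat x$. Let $t_i$ be the first time at which $u_i^*$ is visited, with $t_i=\infty$ if there is none. These times are nondecreasing in $i$. When the method succeeds, $t_Q\le T+1$ by (6).

Consider the $V$ depths $i=J,J+\Lambda,\dots,J+(V-1)\Lambda$. Call $i$ *fast* if $t_{i+\Lambda}<\infty$ and $t_{i+\Lambda}-t_i<\tau$. Let $E_{i,k}$ be the event that $i$ is fast and that no call to component $k$ visits $u_i^*$ up to and including time $t_{i+\Lambda}$.

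If $i$ is fast, the proximal calls from time $t_i$ through time $t_{i+\Lambda}$ lie in one window. If that window is not complete, some component does not visit $u_J^*$ in it, and hence does not visit $u_i^*$ in it. No call before time $t_i$ visits $u_i^*$ either. Thus, outside the event in (10), every fast $i$ belongs to some $E_{i,k}$.

To bound $\Pr[E_{i,k}]$, note that $u_i^*$ is determined by labels at depths less than $i$. Condition on all labels except those of component $k$ in the subtree rooted at $u_i^*$. The excepted labels remain independent and uniform. Replacing them by zero defines a reference run of the method, which is fixed by the conditioning.

On $E_{i,k}$, Lemma 3 shows that the actual run and the reference run coincide through time $t_{i+\Lambda}$. Consider the $\tau$ calls of the reference run that begin with its first visit to $u_i^*$. They visit at most $\tau$ nodes at depth $i+\Lambda$, and on $E_{i,k}$ one of these is $u_{i+\Lambda}^*$.

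By (8), a specified node can equal $u_{i+\Lambda}^*$ only if $\Lambda$ of the excepted labels take specified values. Hence

$$
\Pr[E_{i,k}]\le\tau H^{-d\Lambda}\le\frac1{20K}.
$$

Together with (10), this shows that each $i$ is fast with probability at most $1/10$. By Markov's inequality, at least half of the $V$ depths are fast with probability at most $1/5$. Since the method succeeds with probability at least $1/2$, there is a successful run in which more than half are not fast. In that run,

$$
T\ge t_Q-t_J\ge\tau V/2.
$$

Finally, $Q\ge b/(2\log G)$ and $D+1\le3\lambda$, so

$$
\tau\ge\max\Big\{K-1,\frac Z{16(D+1)}\Big\}=\Omega\Big(\frac{\delta KR}{\log G}\Big),\qquad V=\Omega\Big(\frac{\delta b}{(1+d^{-1}\log R)\log G}\Big).
$$

Since $\delta^{-2}\log^2G=O(\Gamma)$, inequality (4) follows. □

### Proof of Theorem 2: Upper bounds for bounded memory

Let $y=P^\eta_{r_k}(x+\eta s)$ and $s^+=\Phi_k^\eta(x,s)=\nabla r_k(y)$. For any $x'$ and $s'=\nabla r_k(x')$,

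$$
(y-x')+\eta(s^+-s')=(x-x')+\eta(s-s').
$$

Take the inner product with $s^+-s'$ and use the cocoercivity inequality $\langle y-x',s^+-s'\rangle\ge\|s^+-s'\|^2$. This gives

$$
\|s^+-s'\|\le\frac{\|x-x'\|+\eta\|s-s'\|}{1+\eta}. \tag{11}
$$

Write $s_k^*=\nabla r_k(x^*)$. Then $\|s_k^*\|\le1$ and $x^*=-\frac1{2K}\sum_ks_k^*$.

**(a)** Run Algorithm 1 with rounding. Put $\rho_t=(7/8)^t$ and $\gamma_t=\rho_t/(8\sqrt d)$. We maintain the following invariant during sweep $t\ge0$: every $s_k$ lies in $\gamma_t\mathbb Z^d$ and within $\rho_t$ of $s_k^*$.

The invariant implies $\|x-x^*\|\le\rho_t/2$. By (11), an updated entry has error at most $3\rho_t/4$. Rounding it to the current grid adds at most $\rho_t/16$, and so does rounding it to the next grid at the end of the sweep. The invariant is therefore preserved, and after $O(b)$ sweeps $\|x-x^*\|\le\epsilon$.

It remains to store the table in $K-1$ vectors. Before a call to component $k$, let $k'$ be the next index in cyclic order. Store only:

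- the query point $z=x+s_k$;
- the $K-2$ vectors $s_i$ with $i\notin\{k,k'\}$;
- the integer vector $s_k/\gamma_t$ modulo $\lceil40\sqrt d\rceil$.

The answer to the call gives $s^+$, and $\|s^+-s_k\|\le2\rho_t=16\sqrt d\,\gamma_t$. The stored residues then identify $s_k$ exactly. From it we recover $x=z-s_k$ and $s_{k'}=-2Kx-\sum_{i\ne k'}s_i$. We can thus update the full table and compress it again for the next call.

The $K-1$ stored vectors have bounded entries on the grid $\frac{\gamma_t}{2K}\mathbb Z$, so each entry takes $b+O(\log(Kd))$ bits. The residues take $O(d\log(2d))$ bits. After the last call we store only $x$.

**(b)** Run Algorithm 2, rounding $s$ and $x$ after each update to a grid of spacing $\epsilon/(32\sqrt d)$. Each rounding error is at most $\epsilon/64$.

By (11) with $x'=x$, an inner step contracts the distance to $\nabla r_k(x)$ by the factor $\eta/(1+\eta)=2^{-\lambda}\le1/2$. The inner loop makes $O(R)$ calls and ends with error at most $\epsilon/16+\epsilon/32<\epsilon/8$.

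The map $x\mapsto-\frac1{2K}\sum_k\nabla r_k(x)$ is a $\frac12$-contraction with fixed point $x^*$. Hence each round gives

$$
\|x^+-x^*\|\le\tfrac12\|x-x^*\|+\epsilon/8.
$$

Since $\|x^*\|\le1/2$, the error after $\lceil b\rceil$ rounds is at most $\epsilon$. Only $x$, $s$ and $v$ are stored, with $b+O(\log(Kd))$ bits per entry. □

### Proof of Theorem 3: Lower bound for stationary methods

**The instances.** Treat the loss as component 0, with $A_0=I$ and $q_0=\|\cdot\|^2$. Put $q_k=q$ for $k\ge1$. For each $c=(x,s)$ in a small ball about the origin of $\mathbb R^{d+m}$, set

$$
s_0=-A^Ts,\qquad y_k=A_kx\quad(k=0,\dots,K).
$$

We construct functions $\phi_k$ with three properties.

1. The function $\phi_k$ is $C^2$, has compact support in the open unit ball, and satisfies $\|\nabla^2\phi_k\|\le1/4$.
2. We have $\phi_k(y_k)=0$ and $\nabla(q_k+\phi_k)(y_k)=s_k$.
3. Outside any given neighbourhood of $y_k$, the function $\phi_k$ agrees with a member of a fixed countable family, independent of $c$, whose members satisfy property 1.

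Let $e(y)=\langle s_k-\nabla q_k(y_k),y-y_k\rangle$. Choose the ball of parameters so small that $\|y_k\|<1/8$ and $e\chi$ has $C^2$ norm at most $1/8$.

Put $\chi_0=\chi$. For $j\ge1$ put $\chi_j(y)=\chi(2^j(y-v_j))$, where $v_j$ is a rational point within $2^{-j-2}$ of $y_k$. These cutoffs equal 1 near $y_k$. Their supports lie in the open unit ball and shrink to $y_k$.

Put $e_0=0$. For $j\ge1$ choose an affine function $e_j$ with rational coefficients, so close to $e$ that both $(e_j-e)\chi_j$ and $(e_j-e)\chi_{j-1}$ have $C^2$ norm at most $2^{-j-4}$. Define

$$
\phi_k=\sum_{j\ge0}(e_{j+1}-e_j)\chi_j .
$$

The $C^2$ norms of the terms sum to at most $1/4$. This gives property 1 for $\phi_k$ and for all its partial sums. The values and gradients at $y_k$ telescope, which gives property 2. There are only countably many possible partial sums, which gives property 3.

Take $l=q_0+\phi_0$ and $h_k=q+\phi_k$. This instance is admissible, and its unique minimizer is $x$ by (3). Choose a fixed point $w(c)$ of the method on this instance, and consider the iteration performed at $w(c)$.

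**Every component is hit.** Call a gradient call a *hit* if it is made at $x$. Call a proximal call to $h_k$ a *hit* if it returns $y_k$. We show by a resisting-oracle argument (Nemirovski and Yudin 1983) that every $k=0,\dots,K$ is hit.

Suppose component $k$ is not hit. Choose $\zeta$ with $A_k^T\zeta\ne0$. Add to that component a smooth bump whose gradient at $y_k$ is a small positive multiple of $\zeta$. We can take its Hessian norm to be at most $1/4$. We can also take its support to lie in the open unit ball and to avoid the finitely many points at which the component was evaluated.

The new instance is admissible and gives the same answers to all calls. Hence $w(c)$ is still a fixed point with output $x$. But the gradient of the new objective at $x$ is nonzero, which contradicts exactness.

**Counting dimensions.** By property 3, each call that is not a hit has the same answer as the corresponding call to $q_k+\tilde\phi$, for some $\tilde\phi$ in the countable family. For a fixed such function, the answer is Lipschitz in the call on bounded sets. For proximal calls this follows from

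$$
\|P^\eta_h(z)-P^{\eta'}_h(z')\|\le\|z-z'\|+|\eta-\eta'|,
$$

which holds for every convex 1-Lipschitz $h$.

Assign to $c$ a *type* that records:

- the number of calls, the component of each, and which calls are hits;
- for each call, a Lipschitz piece from Definition 2 containing the arguments of its rule;
- for each call that is not a hit, a suitable $\tilde\phi$;
- an integer bounding all query norms, step sizes and reciprocal step sizes.

There are countably many types. Fix one, and let $S$ consist of the indices $k\ge1$ that are hit before the first gradient hit. For two parameters $c,c'$ of this type, put

$$
\Delta=\|w(c)-w(c')\|+\|A_S(x-x')\|+\|A_{\bar S}^T(s_{\bar S}-s'_{\bar S})\|.
$$

We show by induction over the calls that corresponding queries and answers differ by $O(\Delta)$, with a constant depending only on the type. For a query, this follows from the induction hypothesis and the Lipschitz rule. For an answer, there are four cases.

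- *The call is not a hit.* Both answers are the same Lipschitz function of their queries.
- *It is a hit on $k\in S$.* The answer is $(A_kx,q(A_kx))$, which is controlled by the second term of $\Delta$. Since $s_k=(z-A_kx)/\eta$, we also obtain $\|s_k-s_k'\|=O(\Delta)$.
- *It is a gradient hit.* The query is $x$, so $\|x-x'\|=O(\Delta)$. The answer is $\big(-A_S^Ts_S-A_{\bar S}^Ts_{\bar S},\ \|x\|^2\big)$. It is controlled by the earlier hits on $S$ and the third term of $\Delta$.
- *It is a hit on $k\in\bar S$.* A gradient hit has already occurred, so the answer $(A_kx,q(A_kx))$ is controlled. Again $s_k=(z-A_kx)/\eta$ gives $\|s_k-s_k'\|=O(\Delta)$.

Since every component is hit, $\|c-c'\|=O(\Delta)$. The parameters of this type therefore form a Lipschitz image of a subset of

$$
\mathbb R^N\times\operatorname{range}A_S\times\operatorname{range}A_{\bar S}^T .
$$

If $N<N^*$, this space has dimension less than $d+m$ for every $S$. Each type is then a Lebesgue null subset of $\mathbb R^{d+m}$. Countably many null sets cannot cover a ball, so $N\ge N^*$. This proves (a).

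For (b), omit component 0 and take $A_k=I$. Let $c$ range over a small ball in the $Kd$-dimensional subspace $\{(x,s):\sum_ks_k=0\}$. The objective is convex and is strongly convex near $x$, so $x$ is its unique minimizer. As before, every component is hit.

Every hit now has the answer $(x,q(x))$. The same induction therefore applies with $\Delta=\|w(c)-w(c')\|+\|x-x'\|$, and it gives $N+d\ge Kd$. □

### Proof of Theorem 4: Methods of minimal dimension

**General matrices.** Take $S$ attaining the maximum in (5). Define the linear encoding

$$
\mathcal E(x,s)=\big(A_Sx+s_S,\ \ \Pi_{\ker A_S}x,\ \ \Pi_{\ker A_{\bar S}^T}s_{\bar S}\big).
$$

It takes values in a product space of dimension $N^*$, which we use as the state space.

To decode a state $(z,x',s')$, compute $y_k=P^1_{h_k}(z_k)$ for $k\in S$ and put

$$
s_S=z-y,\qquad x=A_S^+y+x',\qquad s_{\bar S}=s'-(A_{\bar S}^T)^+\big(\nabla l(x)+A_S^Ts_S\big).
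$$

This defines a continuous map $\mathcal D$. By (3), $\mathcal D\mathcal Ec=c$ for every optimal pair $c$. The continuous residual

$$
\operatorname{res}(x,s)=\|\nabla l(x)+A^Ts\|+\sum_k\|A_kx-P^1_{h_k}(A_kx+s_k)\|
$$

vanishes exactly at the optimal pairs.

Given a state $w$, the method computes $c=\mathcal Dw$ and outputs its $x$-part. If $\operatorname{res}(c)=0$, it keeps $w$. Otherwise it runs the iteration of Lemma 2 from $c$ until an iterate $\tilde c$ satisfies

$$
\operatorname{res}(\mathcal D\mathcal E\tilde c)+\|\mathcal D\mathcal E\tilde c-\tilde c\|\le\tfrac12\operatorname{res}(c), \tag{12}
$$

and it moves to the state $\mathcal E\tilde c$.

The inner loop ends because its iterates converge to an optimal pair. On each branch, all queries are linear in the state and the previous answers, so Definition 2 is met. By (12), a state $w$ is fixed exactly when $\mathcal Dw$ is an optimal pair. The encoding of any optimal pair is such a state. Hence the method is exact.

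Let $c^t$ be the decoded states. By (12), $\operatorname{res}(c^t)=O(2^{-t})$. In the norm of Lemma 2, the distance from $c^t$ to any optimal pair increases by at most $O(2^{-t})$ at step $t$, so this distance converges. Thus $(c^t)$ is bounded, its cluster points are optimal pairs, and it converges to one of them, say $c^*$. Either the states are eventually constant, or (12) shows that they converge to the fixed point $\mathcal Ec^*$.

**Overlapping groups.** Write $(\Pi y)_{kj}=y_{kj}-\bar y_j$, so that Algorithm 3 updates $w^+=w-\Pi y$. The map $\Pi$ is the orthogonal projection onto the state space.

At a fixed point, $y_{kj}=x_j$ for all $k$ and $j\in g_k$. The subgradients $s_k=(z_k-y_k)/\eta$ then satisfy

$$
\eta\sum_{k:\,j\in g_k}s_{kj}=\frac2{n_j-1}\binom{n_j}2x_j-\eta\nabla_jl(x)-n_jx_j=-\eta\nabla_jl(x).
$$

This is (3). Conversely, given an optimal pair, take $s_k=0$ for the two added groups and solve $z_{kj}=x_j+\eta s_{kj}$ for $w_{kj}$. The same identity shows that $\sum_kw_{kj}=0$, and the resulting state is fixed. So Algorithm 3 is exact.

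Let $\Delta$ denote differences from the quantities at a fixed point, and let $x'$ collect the last copies of the coordinates. For any $v\in\mathbb R^n$ with $n\ge2$ and mean $\bar v$,

$$
\frac2{n-1}\sum_{i<k}v_iv_k-\sum_kv_k^2=-\frac n{n-1}\sum_k(v_k-\bar v)^2.
$$

Monotonicity of the $\partial h_k$ and the identity $\Pi\Delta y=\Pi y$ therefore give

$$
0\le\langle\Delta z-\Delta y,\Delta y\rangle\le\langle\Delta w,\Pi y\rangle-\|\Pi y\|^2-\eta\langle\Delta\nabla l,\Delta x'\rangle .
$$

By cocoercivity of $\nabla l$,

$$
-\langle\Delta\nabla l,\Delta x'\rangle\le-\frac1L\|\Delta\nabla l\|^2+\langle\Delta\nabla l,x-x'\rangle\le\frac L4\|x-x'\|^2\le\frac L2\|\Pi y\|^2 .
$$

Since $\eta\le1/(2L)$, we obtain $\langle\Delta w,\Pi y\rangle\ge\frac34\|\Pi y\|^2$. Hence

$$
\|\Delta w^+\|^2\le\|\Delta w\|^2-\tfrac12\|w^+-w\|^2 .
$$

The states are bounded and their increments tend to zero. By continuity, every cluster point is fixed, and the last inequality then gives convergence to that point. The output is continuous in the state, so it converges to $x^*$. □
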